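\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A critical mass and a sharp extrapolation threshold for primal-dual dynamics with Hessian-driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much extrapolation is needed in the Tikhonov regularized primal-dual system with variable mass and Hessian-driven damping of Sun, Guo, He and Guo. The answer depends on one quantity $R(t)$: the sum of the extrapolation and Hessian look-ahead times, multiplied by the sum of the viscous and Tikhonov damping rates. If $\liminf R>1$, the primal trajectory converges strongly to the minimal norm solution for every convex problem with a saddle point. If $\limsup R<1$, there is a problem with zero objective on which a trajectory has no polynomial bound. In particular, the system has a critical mass. At or below it, extrapolation can be removed altogether, and we find the exact leading terms of the objective residual and the feasibility violation. For every heavier power-law mass, the system without extrapolation diverges in dimension one.
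\end{abstract}

\section{Introduction}

Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces, $f:\mathcal X\to\mathbb R$ is convex and of class $C^1$, $A:\mathcal X\to\mathcal Y$ is bounded and linear, and $b\in\mathcal Y$. We study the problem
\begin{equation}\label{P}
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b
\end{equation}
through its Lagrangian and its regularized Lagrangian,
\[
\cL(x,\lambda)=f(x)+\ip{\lambda}{Ax-b},\qquad
\cL_t(x,\lambda)=\cL(x,\lambda)+\frac{c}{2t^p}\big(\|x\|^2-\|\lambda\|^2\big).
\]

Inertial primal-dual dynamics for \eqref{P} usually evaluate the constraint at an extrapolated point $x+\theta(t)\dot x$. This is so in the second-order systems of Zeng et al.\ \cite{ZLC} and Bo\c t and Nguyen \cite{BN}, and in the mixed-order system of He et al.\ \cite{HHF}. To select the minimal norm solution, Zhu et al.\ \cite{ZHF} consider
\[
\ddot x+\frac{\alpha}{t^q}\dot x+t^s\nabla_x\cL_t(x,\lambda)=0,\qquad
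\dot\lambda-t^{q+s}\nabla_\lambda\cL_t(x+\theta t^q\dot x,\lambda)=0 .
\]
Extrapolation is retained in the systems with explicit Hessian-driven damping of He et al.\ \cite{HTLF} and Wang and Peypouquet \cite{WP}, and in the system with implicit Hessian damping of Ma et al.\ \cite{MLX}.

Recently, Sun et al.\ \cite{SGHG} brought the variable mass of Castera et al.\ \cite{CAFO} into this setting. Their system is
\begin{equation}\label{S}
\left\{\begin{aligned}
&m(t)\ddot x+\frac{\alpha}{t^q}\dot x+\gamma\frac{d}{dt}\nabla_x\cL_t(x,\lambda)+t^s\nabla_x\cL_t(x,\lambda)=0,\\
&\dot\lambda-\eta(t)\nabla_\lambda\cL_t\big(x+\theta(t)\dot x,\lambda\big)=0,
\end{aligned}\right.
\end{equation}
with the particular coefficients
\begin{equation}\label{tuned}
\eta=(\alpha-1)(t^{q+s}-\gamma qt^{q-1}),\qquad
\theta=\frac{mt^{2q+s}+\gamma t^q-2\gamma q\,mt^{2q-1}-\gamma\dot mt^{2q}}{\eta}.
\end{equation}
They prove strong convergence to the minimal norm solution when $\gamma t^{-q-s}\le m(t)\le k_1t^{-q}$, $p<1-q$, $4q+s+p<2$ and $3q+s-p<1$. Formula \eqref{tuned} makes the bilinear terms cancel in their energy estimate, which leaves open what the dynamics itself requires.

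On the other hand, no extrapolation is needed when both equations are of second order and the Hessian-driven term acts on the whole saddle operator; see Bo\c t et al.\ \cite{BCN} and, with Tikhonov regularization, Li and Xiao \cite{LX}. In \eqref{S} that term acts on the primal equation only, but the mass is adjustable. We therefore ask: \emph{can a light mass replace extrapolation, and how much extrapolation does a given mass need?} We regard $m$, $\theta$ and $\eta$ as independent coefficients and show that the answer is governed by
\begin{equation}\label{R}
R(t)=\Big(\theta(t)+\frac{\gamma}{t^s}\Big)\Big(\frac{\alpha}{m(t)t^q}+\frac{c\,\eta(t)}{t^p}\Big).
\end{equation}
For $q<p<1+q+s$ and coefficients of power-like growth, our contributions are the following.
\begin{enumerate}
\item[(i)] If $\liminf R>1$, then $x(t)$ converges strongly to the minimal norm solution, with explicit rates (Theorem \ref{T1}). The choice \eqref{tuned} is a special case, and for it our estimates improve those of \cite{SGHG}.
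\item[(ii)] The constant $1$ is sharp: if $\limsup R<1$, some problem with $f=0$ has a trajectory with no polynomial bound (Theorem \ref{T2}). Thus general convex objectives need no more extrapolation than the zero objective.
\item[(iii)] For $\theta\equiv0$ and power-law masses, convergence holds for all problems if and only if $m(t)\le\alpha\gamma t^{-q-s}$ for large $t$, equality included (Corollary \ref{C}). In that case $t^p(Ax(t)-b)\to c\lambda^*$ and $t^p(f(x(t))-f(x^*))\to-c\|\lambda^*\|^2$, where $(x^*,\lambda^*)$ is the minimal norm saddle point.
\end{enumerate}
To our knowledge, neither a necessary condition on $\theta$ nor convergence without extrapolation was known for \eqref{S}.

Section 2 fixes notation. Section 3 proves convergence above the threshold, and Section 4 proves divergence below it. Section 5 treats the critical mass.

\section{Preliminaries}

We assume that the set $\Omega$ of saddle points of $\cL$ is nonempty and put $z^*=(x^*,\lambda^*)=\mathrm{Proj}_\Omega0$. Let $\epsilon(t)=ct^{-p}$. The operator $(\nabla_x\cL_t,-\nabla_\lambda\cL_t)$ is $\epsilon(t)$-strongly monotone, and its unique zero $z_t=(x_t,\lambda_t)$ satisfies
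\begin{equation}\label{KKT}
\nabla f(x_t)+A^*\lambda_t+\epsilon(t)x_t=0,\qquad Ax_t-b=\epsilon(t)\lambda_t .
\end{equation}
It is classical that $\|z_t\|\le\|z^*\|$ and $z_t\to z^*$ strongly; see \cite[Theorem 23.44]{BC} and \cite[Lemma 2.1]{MLX}.

A \emph{solution} of \eqref{S} is a $C^1$ map $z=(x,\lambda)$ on $[t_0,\infty)$, $t_0>0$, such that $\dot x$ and $\nabla f\circ x$ are locally absolutely continuous and \eqref{S} holds almost everywhere. If $\nabla f$ is Lipschitz, every initial datum determines a unique solution, by the Cauchy--Lipschitz theorem in the variables $(x,m\dot x+\gamma\nabla_x\cL_t,\lambda)$. Our estimates do not use Lipschitz continuity. Monotonicity of $\nabla f$ gives
\begin{equation}\label{mono}
\Big\langle\frac{d}{dt}\nabla f(x(t)),\dot x(t)\Big\rangle\ge0\quad\text{a.e.}
\end{equation}

We write $\varphi\lesssim\psi$ if $\varphi\le C\psi$ for all large times, and $\varphi\asymp\psi$ if also $\psi\lesssim\varphi$. The positive constants $C$ and $c_0$ may change from line to line. A $C^1$ function $\varphi\ge0$ is \emph{tame} if $t|\dot\varphi|\lesssim\varphi$. Sums, products and quotients of positive tame functions are tame. A positive tame function lies between two powers of $t$, and $\varphi(t)/\varphi(T)\to1$ when $T\to\infty$ and $t/T\to1$.

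\begin{assumption}\label{A1}
We have $\alpha,\gamma,c>0$, $q,s\ge0$ and $q<p<1+q+s$. The functions $m>0$, $\eta>0$ and $\theta\ge0$ are tame, $\eta\asymp t^{q+s}$, and $mt^q+\theta\lesssim t^{1-\nu}$ for some $\nu\in(0,1)$.
\end{assumption}

Set
\[
\mu=\frac{mt^q}{\alpha},\quad \tau=\frac{\gamma}{t^s},\quad B=\frac{t^{q+s}}{\alpha},\quad H=B\epsilon,\quad\delta=\eta\epsilon,\quad h=\theta+\tau,\quad\Lambda=\mu+h+\frac1\delta .
\]
With $g(t)=\nabla_x\cL_t(x(t),\lambda(t))$, system \eqref{S} becomes
\begin{equation}\label{N}
\mu\ddot x+\dot x+B(g+\tau\dot g)=0,\qquad\dot\lambda=\eta(Ax-b+\theta A\dot x)-\delta\lambda,
\end{equation}
and $R=h(1/\mu+\delta)$. After decreasing $\nu$ if necessary, Assumption \ref{A1} gives
\begin{equation}\label{scales}
B\asymp\eta,\qquad H\asymp\delta,\qquad\tau\delta\to0,\qquad t\delta\to\infty,\qquad\Lambda\lesssim t^{1-\nu}.
\end{equation}

\section{Strong convergence above the threshold}

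In this section Assumption \ref{A1} holds and $\liminf R>1$. We compare the trajectory with the fixed point $z_T$ on the window
\[
I_T=[T',T],\qquad T'=T-T^{1-\nu/2},
\]
so that the path $z_t$ is never differentiated. All implied constants are independent of $T$.

We will see that, after a shift of the multiplier, Hessian-driven damping raises the extrapolation coefficient from $\theta$ to
\[
k=\tau+\theta(1-\tau\delta).
\]
Put $d=k\delta$. By \eqref{scales}, $k$ is tame, $k/h\to1$, and $\tau(1+d)\le2k$ for large $t$. The next lemma provides a storage function for the dual equation, in the spirit of Popov's criterion \cite{Kh} and of the passivity approach to primal-dual dynamics \cite{YHYF}.

\begin{lemma}\label{L1}
For every large $T$ there are positive $C^1$ functions $N,\kappa$ on $I_T$ such that, with $\rho=Nk$,
\begin{equation}\label{Nk}
t|\dot N|\lesssim N,\quad t|\dot\kappa|\lesssim\kappa,\quad 1\lesssim N\lesssim\Lambda\delta,\quad\kappa\asymp\frac{N}{1+d},\quad\rho-\mu\asymp\rho\asymp\mu+h,
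\end{equation}
and such that, for all $V,y\in\mathcal Y$,
\begin{equation}\label{D}
D(V,y):=\ip{V}{y}-\ip{NV+\kappa(V-ky)}{y-\delta V}\gtrsim\delta\|V\|^2+\kappa k\|y-\delta V\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are $T_j\to\infty$ such that no pair satisfies these inequalities on $I_{T_j}$ with constant $j$. Along a subsequence, $d\to d_\infty\in[0,\infty]$ uniformly on $I_{T_j}$. We reach a contradiction by constructing pairs with constants independent of $j$. Fix $R_1>1$ such that $k/\mu+d\ge R_1$ for large $t$. Then $\rho/\mu\ge N(R_1-d)$. With $Z=ky$,
\begin{equation}\label{kD}
kD=(N+\kappa)d\|V\|^2-\big(N-1+\kappa(1+d)\big)\ip VZ+\kappa\|Z\|^2 .
\end{equation}

\textbf{Case I}: $d_\infty=0$ or $d_\infty>1$. If $d_\infty=0$, take a constant $N\in(1/R_1,1)$. If $d_\infty>1$, take $N=2+2\mu/k$, so that $\rho=2k+2\mu$ and $N\le\rho\delta$. In both situations let $\kappa=(N-1)/(d-1)>0$. Then \eqref{Nk} holds, and \eqref{kD} equals $d\|V\|^2+\kappa\|Z-dV\|^2$, which gives \eqref{D}.

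\textbf{Case II}: $0<d_\infty\le1$. Take a constant $N>1$ with $1-d_\infty<1/N<R_1-d_\infty$. Let $\kappa=(N-1)/(1-d_\infty)$ if $d_\infty<1$, and $\kappa=N^2$ if $d_\infty=1$. Again \eqref{Nk} holds. Moreover,
\[
kD=(1-N+Nd)\|V\|^2+\big(1-N+\kappa(1-d)\big)\ip{V}{Z-V}+\kappa\|Z-V\|^2 .
\]
This form is positive definite at $d=d_\infty$, hence uniformly so on $I_{T_j}$ for large $j$. This gives \eqref{D}.
\end{proof}

Let $(x,\lambda)$ solve \eqref{S}. On $I_T$ put
\begin{gather*}
u=x-x_T,\qquad v=\lambda-\lambda_T,\qquad\Delta=\epsilon(t)-\epsilon(T),\qquad\zeta=\nabla f(x)-\nabla f(x_T),\\
\phi=f(x)-f(x_T)-\ip{\nabla f(x_T)}{u},\qquad\psi=\ip\zeta u-\phi,\\
y=\eta(Au-\Delta\lambda_T),\qquad V=(1-\tau\delta)v+\tau y,\qquad S=\frac N2\|V\|^2+\frac\kappa2\|V-ky\|^2 .
\end{gather*}
By convexity, $\phi,\psi\ge0$. Our energy function is
\begin{equation}\label{E}
\begin{split}
\cE_T(t)={}&\frac{\mu\rho}2\|\dot u\|^2+\mu\ip u{\dot u}+\frac{1+(\rho+\tau)H}{2}\|u\|^2\\
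&+B(\rho\phi+\tau\psi)+\frac{B\eta\theta\tau}{2}\|Au\|^2+\frac B\eta S .
\end{split}
\end{equation}
The second Bregman distance $\psi$ is used in the same way in \cite{WP}. By \eqref{Nk}, we have $\mu\le(1-c_0)\rho$, $\kappa\lesssim N$ and $1+\rho\delta\asymp\Lambda\delta$. Hence
\begin{equation}\label{Eeq}
\begin{gathered}
S\asymp N\|V\|^2+\kappa k^2\|y\|^2,\\
\cE_T\asymp\mu\rho\|\dot u\|^2+\Lambda\delta\|u\|^2+B(\rho\phi+\tau\psi)+\eta^2\theta\tau\|Au\|^2+S .
\end{gathered}
\end{equation}
From \eqref{Nk} and $\tau(1+d)\le2k$ we also obtain
\begin{equation}\label{aux}
N\tau^2+\theta\tau\lesssim\kappa k^2,\qquad\kappa d^2\lesssim Nd=\rho\delta\lesssim\Lambda\delta,\qquad N\|v\|^2\lesssim S .
\end{equation}

\begin{proposition}\label{P1}
As $T\to\infty$, $\cE_T(T)=\cO\big(\delta(T)\Lambda(T)^3/T^2\big)$.
\end{proposition}

\begin{proof}
Write $\cE=\cE_T$, $Y=\eta A\dot u$ and $\sigma(t)=(T-t+\Lambda(T))/T$. On $I_T$ we have $|\Delta|\lesssim\epsilon\sigma$ and $\Lambda/t\lesssim\sigma$, and $\sigma\to0$ uniformly as $T\to\infty$.

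\emph{Step 1: the dual equation.} By \eqref{KKT} and \eqref{N}, $\dot v=y-\delta v+\theta Y$. Therefore
\begin{equation}\label{V}
v+\tau\dot v=V+\theta\tau Y,\qquad\dot y=Y+r_1,\qquad\dot V=y-\delta V+kY+r_2,
\end{equation}
where $r_1=(\dot\eta/\eta)y-\eta\dot\epsilon\lambda_T$ and $r_2=-(\tau\delta)'v+\dot\tau y+\tau r_1$. These remainders satisfy
\[
\|r_1\|\lesssim\frac{\|y\|+\delta}{t},\qquad\|r_2\|\lesssim\frac\tau t\big(\delta\|v\|+\|y\|+\delta\big).
\]
Since $(V-ky)'=y-\delta V+r_2-kr_1-\dot ky$, we get
\begin{equation}\label{Sdot}
\dot S=\ip{V}{y+\rho Y}-D(V,y)+r_3,
\end{equation}
where, by \eqref{Eeq} and \eqref{aux},
\[
|r_3|\lesssim\frac St+\sqrt S\Big(\sqrt N\|r_2\|+\sqrt\kappa\,k\,\frac{\|y\|+\delta}{t}\Big)\lesssim\frac{S+\sqrt{\Lambda\delta S}}{t}.
\]

\emph{Step 2: the primal equation.} Since $g=\zeta+A^*v+\epsilon u+\Delta x_T$, equations \eqref{N} and \eqref{V} give
\[
(\mu\ddot u+\dot u)+H(u+\tau\dot u)+B(\zeta+\tau\dot\zeta)+BA^*(V+\theta\tau Y)+B\Delta x_T+B\tau\dot\epsilon x=0 .
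\]
We take the inner product with $w=u+\rho\dot u$. Using \eqref{mono}, $\dot\phi=\ip\zeta{\dot u}$ and $\dot\psi=\ip{\dot\zeta}u$, we find
\begin{align*}
\ip{\mu\ddot u+\dot u}{w}&=\mu\rho\ip{\ddot u}{\dot u}+\mu\ip u{\dot u}'+\ip u{\dot u}+(\rho-\mu)\|\dot u\|^2,\\
\ip{u+\tau\dot u}{w}&\ge\|u\|^2+(\rho+\tau)\ip u{\dot u},\\
\ip{\zeta+\tau\dot\zeta}{w}&\ge\phi+\psi+\rho\dot\phi+\tau\dot\psi,\\
\ip{V+\theta\tau Y}{Aw}&\ge\eta^{-1}\ip V{y+\rho Y}+\Delta\ip V{\lambda_T}+\eta\theta\tau\ip{Au}{A\dot u}.
\end{align*}
Differentiating the coefficients in \eqref{E} contributes $\cO(\cE/t)$, by tameness and \eqref{Eeq}. Let $J=\rho B\Delta\ip{x_T}u$. Then $J(T)=0$, and
\begin{equation}\label{J}
|\dot J-\rho B\Delta\ip{x_T}{\dot u}|\lesssim\delta\sigma\|u\|,\qquad|J|\lesssim\Lambda\delta\sigma\|u\|\lesssim\cE+\Lambda\delta\sigma^2 .
\end{equation}
Put $\mathcal D=\rho\|\dot u\|^2+\delta\|u\|^2+B(\phi+\psi)+D(V,y)$. Combining the above with \eqref{Sdot} yields
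\begin{equation}\label{Edot}
\begin{split}
(\cE+J)'\le-c_0\mathcal D+C\Big[&\frac{\cE+\sqrt{\Lambda\delta\cE}}{t}+\delta\sigma(\|u\|+\|V\|)\\
&+\frac{\delta\tau}t(1+\|u\|)(\|u\|+\rho\|\dot u\|)\Big].
\end{split}
\end{equation}

\emph{Step 3: absorbing the errors.} By \eqref{Nk}, \eqref{D} and \eqref{aux},
\[
S\lesssim(N+\kappa d^2)\|V\|^2+\kappa k^2\|y-\delta V\|^2\lesssim\Lambda D(V,y).
\]
Also $\eta^2\theta\tau\|Au\|^2\lesssim\theta\tau(\|y\|^2+\delta^2\sigma^2)\lesssim S+\Lambda\delta\sigma^2$. Thus \eqref{Eeq} gives
\begin{equation}\label{ED}
\cE\lesssim\Lambda(\mathcal D+\delta\sigma^2).
\end{equation}
We have $\delta\|V\|^2\lesssim\mathcal D$, $\Lambda/t\lesssim\sigma$ and $\delta^2\tau^2\rho/t^2\lesssim\delta\sigma^2$. With \eqref{ED}, these show that the bracket in \eqref{Edot} is $\cO(\sigma\mathcal D+\sigma\sqrt{\delta\mathcal D}+\delta\sigma^2)$. Young's inequality, \eqref{J} and \eqref{ED} now give
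\[
(\cE+J)'\le-\frac{c_0}{\Lambda(T)}(\cE+J)+C\delta(T)\sigma^2\quad\text{a.e. on }I_T .
\]
We integrate, using $(T-T')/\Lambda(T)\gtrsim T^{\nu/2}$ and $\int_0^\infty e^{-c_0r/\Lambda}(r+\Lambda)^2dr=C\Lambda^3$. The result is
\begin{equation}\label{window}
\cE_T(T)\lesssim e^{-c_0T^{\nu/2}}\cE_T(T')+\delta(T)\Lambda(T)^3/T^2 .
\end{equation}

\emph{Step 4: a polynomial bound for $\cE_T(T')$.} Let $M(T)=\max_{[t_0,T]}(1+\|x\|+\|\dot x\|+\|\lambda\|)$. The function $P=m\dot x+\gamma g$ solves
\[
\dot P+P/\tau=(\dot m+m/\tau-\alpha t^{-q})\dot x,
\]
so $\|g(t)\|\lesssim t^CM(t)$. Hence $\|\zeta\|\lesssim T^CM(T)$ on $I_T$. Since $\phi+\psi=\ip\zeta u$, it follows that $\cE_T(T')\lesssim T^CM(T)^2$. Conversely, \eqref{Eeq} and \eqref{aux} give $\|u\|^2+\|\dot u\|^2+\|v\|^2\lesssim T^C\cE_T$. By \eqref{window},
\[
1+\|x(T)\|+\|\dot x(T)\|+\|\lambda(T)\|\le T^C+\tfrac12M(T)\quad\text{for all large }T .
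\]
Thus $M(T)\lesssim T^C$, and the first term in \eqref{window} decays faster than every power of $T$.
\end{proof}

We write $\mathcal G(x)=\cL(x,\lambda^*)-\cL(x^*,\lambda^*)\ge0$ for the primal-dual gap.

\begin{theorem}\label{T1}
Suppose that Assumption \ref{A1} holds and $\liminf_{t\to\infty}R(t)>1$. Let $(x,\lambda)$ be a solution of \eqref{S}, and put $\omega=\Lambda^2/((\mu+h)t)$. Then the following hold as $t\to\infty$.
\begin{enumerate}
\item[\rm(i)] $x(t)\to x^*$ strongly, and
\[
\|x(t)-x_t\|=\cO\Big(\frac\Lambda t\Big),\qquad\|\lambda(t)-\lambda_t\|=\cO\Big(\sqrt{1+\theta\delta}\,\frac\Lambda t\Big).
\]
In particular, $\lambda(t)\to\lambda^*$ strongly if $\theta\delta\Lambda^2=o(t^2)$.
\item[\rm(ii)] $\mathcal G(x(t))$, $|f(x(t))-f(x^*)|$ and $\|Ax(t)-b\|$ are $\cO\big((1+\omega)t^{-p}\big)$.
\item[\rm(iii)] If $\omega\to0$, then
\begin{equation}\label{exact}
t^p(Ax(t)-b)\to c\lambda^*,\qquad t^p\big(f(x(t))-f(x^*)\big)\to-c\|\lambda^*\|^2,\qquad t^p\mathcal G(x(t))\to0 .
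\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We evaluate everything at $t=T$, where $y=\eta Au$ and $\cE_T\lesssim\Lambda\delta(\Lambda/t)^2$. Item (i) follows from \eqref{Eeq}, \eqref{aux} and
\[
\Lambda\delta/N\asymp1/N+d\lesssim1+\theta\delta .
\]
Next, $1/(\kappa k^2)\asymp(N+\rho\delta)/\rho^2\lesssim\Lambda\delta/\rho^2$. Hence \eqref{Eeq} gives $\|Au\|\lesssim\epsilon\omega$, and it also gives $\phi\lesssim\epsilon\omega\Lambda/t$. By \eqref{KKT},
\[
Ax-b=\epsilon\lambda_t+Au,\qquad\mathcal G(x)=\mathcal G(x_t)+\phi+\ip{\lambda^*-\lambda_t}{Au}-\epsilon\ip{x_t}u .
\]
Convexity yields
\[
\mathcal G(x_t)\le\ip{\nabla f(x_t)+A^*\lambda^*}{x_t-x^*}=\epsilon\ip{z_t}{z^*-z_t}=o(\epsilon).
\]
Thus $\mathcal G(x)=o(\epsilon(1+\omega))$. Items (ii) and (iii) now follow from the identity $f(x)-f(x^*)=\mathcal G(x)-\ip{\lambda^*}{Ax-b}$.
\end{proof}

\begin{remark}
For the choice \eqref{tuned} we have $\theta\sim(\alpha\mu+\tau)/(\alpha-1)$, so $\liminf R\ge\alpha/(\alpha-1)>1$. Assume the hypotheses of \cite[Theorem 3.1]{SGHG} and $p>q$, and let $r=\max\{q,p-q-s\}$. Then $\tau\lesssim\mu\asymp h\lesssim1$ and $\Lambda\lesssim t^r$. The bound on $\|z(t)-z_t\|^2$ given there is at least of order $\mu\delta t^{q+2p+r-2}$. Ours is $\delta\Lambda^3/t^2$, which is smaller by a factor $\cO(t^{-q-2p}+t^{-3q-s})$. Moreover, whenever (iii) applies and $\lambda^*\neq0$, the leading terms of the objective residual and the feasibility violation do not depend on the mass.
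\end{remark}

\section{Divergence below the threshold}

For the converse we need slightly more regularity. Power laws satisfying Assumption \ref{A1} have it automatically.

\begin{assumption}\label{A2}
Each $\varphi\in\{m,\eta,\theta\}$ is $C^2$ with $t^2|\ddot\varphi|\lesssim\varphi$, and $t\dot\theta\le(1-\nu)\theta$ for large $t$.
\end{assumption}

In this section Assumptions \ref{A1} and \ref{A2} hold and $\limsup R<1$. In particular, $h<\mu$ and $h\delta<1$ for large $t$.

Consider the scalar problem with $f=0$, $b=0$ and $A=\varsigma\in(0,1]$, whose only saddle point is the origin. All estimates below are uniform in $\varsigma$. Put $K=B\eta\varsigma^2$ and $\Xi=B\eta\theta\tau h/\mu$. Substituting the second equation of \eqref{N} into the first gives $\ddot x+e_1\dot x+e_0x+e_2\varsigma\lambda=0$, where
\[
e_1=\frac{1+\tau H+K\theta\tau}\mu,\qquad e_0=\frac{H(1-p\tau/t)+K\tau}\mu,\qquad e_2=\frac{B(1-\tau\delta)}\mu .
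\]
For large $t$ we may therefore prescribe $(x,\dot x,\ddot x)$ in place of $(x,\dot x,\lambda)$. Let $\tilde\delta=\delta-\dot e_2/e_2\sim\delta$. Applying $\frac d{dt}+\tilde\delta$ eliminates $\lambda$ and gives
\begin{equation}\label{cubic}
\dddot x+a_2\ddot x+a_1\dot x+a_0x=0 .
\end{equation}
By \eqref{scales}, the coefficients satisfy
\begin{equation}\label{ai}
\begin{aligned}
a_2&=e_1+\tilde\delta&&\sim(R+\varsigma^2\Xi)/h,\\
a_1&=e_0+\dot e_1+\tilde\delta e_1+K\theta(1-\tau\delta)/\mu&&\sim(Kh+H+\delta)/\mu,\\
a_0&=\dot e_0+\tilde\delta e_0+K(1-\tau\delta)/\mu&&\sim(K+\delta H)/\mu .
\end{aligned}
\end{equation}
They are tame by Assumption \ref{A2}. The next lemma turns the failure of the Hurwitz inequality $a_1a_2>a_0$ into growth by means of a Chetaev function \cite{Kh}.

\begin{lemma}\label{L2}
There are $\xi,c_1,C,t_1>0$ with the following property. Suppose that
\begin{equation}\label{unst}
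\varsigma^2\Xi\le\xi\quad\text{and}\quad\delta\le\xi Kh\qquad\text{on }[t',T],
\end{equation}
where $t_1\le t'\le T-1$. Then $L:=1/a_2+a_2^2/a_0\le C\Lambda$ on $[t',T]$, and the solution with $(x,\dot x,\ddot x)(t')=(0,0,1)$ satisfies
\[
\max_{[T-1,T]}x^2\ge T^{-C}\exp\Big(c_1\int_{t'}^T\frac{dt}{L}\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{ai} and \eqref{unst}, $a_1a_2/a_0\le(1+o(1))(R+\xi)(1+C\xi)$. For small $\xi$ and large $t_1$ there is thus a constant $\chi>0$ with $a_1a_2\le(1-3\chi)a_0$. Furthermore, $1/a_2\lesssim\mu$ and
\[
\frac{a_2^2}{a_0}\lesssim\frac{(1+\mu\delta)R}{Kh}+\varsigma^2\Xi\,\frac{\theta\tau}h\lesssim\Lambda .
\]
This proves the bound on $L$.

Let $W=W_1+(1+\chi)a_2W_2-\chi(a_0/a_2)W_3$, where
\begin{gather*}
W_1=\tfrac12\ddot x^2+\tfrac12a_1\dot x^2+a_0x\dot x,\qquad W_2=\dot x\ddot x+\tfrac12a_2\dot x^2+\tfrac12a_0x^2,\\
W_3=x\ddot x-\tfrac12\dot x^2+a_2x\dot x+\tfrac12a_1x^2 .
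\end{gather*}
Apart from terms containing some $\dot a_i$, the derivatives of $W_1,W_2,W_3$ along \eqref{cubic} are, respectively,
\[
a_0\dot x^2-a_2\ddot x^2,\qquad\ddot x^2-a_1\dot x^2,\qquad a_2\dot x^2-a_0x^2 .
\]
Their contribution to $\dot W$ is at least $\chi\mathcal N$, where $\mathcal N=a_2\ddot x^2+a_0\dot x^2+a_0^2x^2/a_2$. Since $a_1\le a_0/a_2$, each monomial of $W$ is bounded by $C\mathcal N$ times one of $1/a_2$, $a_2^2/a_0$ and their geometric mean. It is therefore bounded by $CL\mathcal N$. For large $t_1$ we conclude that
\[
\dot W\ge(\chi-CL/t)\mathcal N\ge c_1|W|/L .
\]
As $W(t')=1/2$, we get $W(T)\ge\frac12\exp(c_1\int_{t'}^Tdt/L)$.

It remains to pass from $W$ to $x$. Choose $C'>0$ with $a_i\le t^{C'}$ for large $t$, and put $\ell=T^{-C'-1}$. On $[-1,0]$, the function $r\mapsto x(T+\ell r)$ solves a monic third-order linear equation whose other coefficients are $\cO(1/T)$. It thus differs from its quadratic Taylor polynomial at $0$ by $\cO(1/T)$ times the norm of that polynomial. Hence
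\[
\max_{[T-1,T]}|x|\gtrsim|x(T)|+\ell|\dot x(T)|+\ell^2|\ddot x(T)|\ge T^{-C}\sqrt{W(T)} .\qedhere
\]
\end{proof}

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and $\limsup_{t\to\infty}R(t)<1$. Then there is a problem \eqref{P} with $f=0$, $b=0$, $A$ compact and $\Omega=\{(0,0)\}$ for which a solution of \eqref{S} satisfies
\begin{equation}\label{blow}
\limsup_{t\to\infty}t^{-\nu}\log\|x(t)\|>0 .
\end{equation}
If $\Xi$ is bounded, one can take $\mathcal X=\mathcal Y=\mathbb R$. If $\theta\equiv0$, one can also take $A=1$.
\end{theorem}

\begin{proof}
\textbf{Case I}: $\Xi$ is bounded. Fix $\varsigma$ with $\varsigma^2\Xi\le\xi$; if $\theta\equiv0$, take $\varsigma=1$. Since $\delta/(Kh)\le\epsilon/(\varsigma^2B\tau)\to0$, condition \eqref{unst} holds on a half-line. Lemma \ref{L2} and $L\lesssim t^{1-\nu}$ give \eqref{blow}.

\textbf{Case II}: $\Xi$ is unbounded. Now each $\varsigma$ is only guaranteed a finite period of growth, and we must show that this growth outweighs any earlier decay. Choose $T_j\ge e^j$ with $\Xi(T_j)=\max_{[t_1,T_j]}\Xi\ge j\xi$, and put $\varsigma_j^2=\xi/\Xi(T_j)$. Write $T=T_j$ and $\varsigma=\varsigma_j$, and let $\beta\in(0,1/2)$ be a constant to be chosen.

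We have $\varsigma^2\Xi\le\xi$ on $[t_1,T]$. By tameness, $\varsigma^2\Xi\ge\xi\beta^C$ on $[\beta T,T]$, so on this interval
\[
\frac\delta{Kh}=\frac{\tau\delta\,\theta}{\varsigma^2\Xi\,\mu}\le\frac{\tau\delta}{\xi\beta^C}\to0 .
\]
Hence \eqref{unst} holds with $t'=\beta T$ for large $j$. On $[T/2,T]$, \eqref{ai} gives $a_2\asymp1/h$ and $a_0\gtrsim1/(\theta\tau h)\ge h^{-3}$, so $L\lesssim h$ there. The solution in Lemma \ref{L2} therefore satisfies
\begin{equation}\label{fwd}
\max_{[T-1,T]}x^2\ge T^{-C}\exp\big(c_2T/h(T)\big),
\end{equation}
with $c_2>0$ independent of $\beta$.

We next bound the initial datum of this solution. On $[t_1,T]$, \eqref{ai} gives $a_2\lesssim1/h$ and $a_0\lesssim a_1/h$. Put
\[
\bar a=a_1+h^{-2},\qquad U=\dot x+(a_0/\bar a)x,\qquad Q=\ddot x^2+\bar a(U^2+h^{-2}x^2).
\]
Then $\bar a\dot x^2\lesssim Q$ and $\dddot x=-a_2\ddot x-\bar aU+h^{-2}\dot x$. Consequently,
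\[
\tfrac12\dot Q=-a_2\ddot x^2+h^{-2}\dot x\ddot x+(a_0U+\bar ah^{-2}x)\dot x+\cO(Q/t),
\]
and so $|\dot Q|\le C_2Q/h$ with $C_2$ independent of $\beta$ and $j$. By Assumption \ref{A2}, we may assume that $t\dot h\le(1-\nu)h$ for $t\ge t_1$. Then $1/h(t)\le(T/t)^{1-\nu}/h(T)$ on $[t_1,T]$. Since $Q(\beta T)=1$,
\[
Q(t_1)\le\exp\big(C_2\beta^\nu T/(\nu h(T))\big).
\]
The norm of $(x,\dot x,\lambda)(t_0)$ is at most $C\sqrt{Q(t_1)}/\varsigma$, and $1/\varsigma\le T^C$. Fix $\beta$ with $C_2\beta^\nu/\nu\le c_2/2$. After normalization, \eqref{fwd} gives for every large $j$ a solution $(x_j,\lambda_j)$ with $A=\varsigma_j$, an initial datum of norm one, and
\[
\max_{[T_j-1,T_j]}|x_j|\ge\exp(c_0T_j^\nu).
\]

Finally, discard finitely many $j$, and take $\mathcal X=\mathcal Y=\ell^2$ and $A=\mathrm{diag}(\varsigma_j)$. This operator is compact, self-adjoint and injective. The solution whose $j$th component is $2^{-j}(x_j,\lambda_j)$ satisfies \eqref{blow}, because $2^{-j}\ge1/T_j$.
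\end{proof}

\begin{example}
Let $m\equiv1$, $0<q<1$ and $\eta=t^{q+s}$, and take $\theta=\theta_0\theta_*$ with a constant $\theta_0\ge0$, where
\[
\theta_*(t)=\begin{cases}
t^{p-q-s}/c,&q<p<2q+s,\\
t^q/(\alpha+c),&p=2q+s,\\
t^q/\alpha,&2q+s<p<1+q+s.
\end{cases}
\]
Then $R\to\theta_0$. So $x(t)\to x^*$ for all problems if $\theta_0>1$, and this fails if $\theta_0<1$. The customary order $t^q$ is therefore necessary only when $p\ge2q+s$. For $p<q+s$, even a vanishing extrapolation suffices.
\end{example}

\section{The critical mass}

For $\theta\equiv0$ we have $R=m_*/m+o(1)$, where
\[
m_*(t)=\frac{\alpha\gamma}{t^{q+s}} .
\]
The next theorem includes the borderline case $m=m_*$ and gives \eqref{exact} with no condition on $\omega$. As in the analysis of monotone flows in \cite{BCN,LX}, its proof estimates velocities by means of \eqref{mono}.

\begin{theorem}\label{T3}
Let the constants, $m$ and $\eta$ be as in Assumption \ref{A1}, and let $\theta$ be merely continuous. Suppose that $m\le m_*$ and $0\le\theta\le1/\delta$ for large $t$. Then every solution of \eqref{S} converges strongly to $(x^*,\lambda^*)$ and satisfies \eqref{exact}. Moreover,
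\[
\|\nabla_x\cL_t(z(t))\|+\|\nabla_\lambda\cL_t(z(t))\|=\cO(t^{-1-q-s}),\qquad\|z(t)-z_t\|=\cO(t^{p-1-q-s}).
\]
\end{theorem}

\begin{proof}
For large $t$ put
\[
\varrho=\mu/\tau=m/m_*\in(0,1],\qquad\pi=\varrho\dot x+Bg,\qquad n=\eta\nabla_\lambda\cL_t(x,\lambda),\qquad Y=\eta A\dot x .
\]
Then $\dot\lambda=n+\theta Y$, and \eqref{N} gives
\begin{align*}
\tau\varrho\ddot x&=-(1-\varrho)\dot x-\pi-\tau B\Big(\frac d{dt}\nabla f(x)+A^*(n+\theta Y)+\epsilon\dot x+\dot\epsilon x\Big),\\
\tau\dot\pi&=-(1-\tau\dot B/B)\pi-w_1\dot x,\\
\dot n&=(\dot\eta/\eta)n+Y-\delta(n+\theta Y)-\eta\dot\epsilon\lambda,
\end{align*}
where $w_1=1-\varrho+\tau(\varrho\dot B/B-\dot\varrho)=1-\varrho+\cO(\tau/t)$. Let $w_2=1-\varrho+\tau H/2$ and $\bar w=(w_1+w_2)/2$. Since $tH\to\infty$ and $\tau H\to0$, for large $t$ we have $0\le\bar w\le w_2\le2$ and $|\dot w_2|\lesssim1/t$. Define
\[
\mathcal W=\frac\varrho2\|\dot x\|^2+\frac{\|\pi\|^2}{2w_2}+\frac B{2\eta}\|n\|^2,\qquad
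\mathcal Z=\|\dot x\|^2+\frac{\|\pi\|^2}{w_2^2}+\|n\|^2,
\]
so that $\mathcal W\lesssim\mathcal Z$. Using \eqref{mono} and completing the square, we obtain
\begin{align*}
\dot{\mathcal W}\le{}&-\frac{\|\pi+\bar w\dot x\|^2}{\tau w_2}-\frac1\tau\Big(1-\varrho+\tau H-\frac{\bar w^2}{w_2}\Big)\|\dot x\|^2\\
&-\frac B\eta\big(\theta\|Y\|^2+\theta\delta\ip nY+\delta\|n\|^2\big)+\frac Ct\big(\mathcal Z+H\|z\|\sqrt{\mathcal Z}\big).
\end{align*}
The second term is at most $-\frac H2\|\dot x\|^2$. The third is at most $-\frac{3H}4\|n\|^2$, because $\theta\delta\le1$. Since $1/(\tau w_2)\ge H/(2w_2^2)$, the first three terms add up to at most $-c_0H\mathcal Z$.

Next, $B\|g\|+\|n\|\lesssim\sqrt{\mathcal W}$. Strong monotonicity therefore gives
\begin{equation}\label{dist}
\|z-z_t\|\le\epsilon^{-1}\big(\|g\|+\|n\|/\eta\big)\lesssim\sqrt{\mathcal W}/H .
\end{equation}
In particular, $H\|z\|\lesssim H+\sqrt{\mathcal Z}$. By Young's inequality and $tH\to\infty$,
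\[
\dot{\mathcal W}\le-c_0H\mathcal W+CH/t^2 .
\]
Hence $(t^2\mathcal W)'\le H(C-\frac{c_0}2t^2\mathcal W)$ for large $t$, and $\mathcal W=\cO(t^{-2})$. Together with \eqref{dist}, this proves the two estimates and the strong convergence.

Finally, $Ax-b=\epsilon\lambda+n/\eta=\epsilon(\lambda^*+o(1))$, and convexity gives
\[
\mathcal G(x)\le\ip{g-\epsilon x}{x-x^*}+\ip{\lambda^*-\lambda}{Ax-b}=o(\epsilon).
\]
These relations imply \eqref{exact}.
\end{proof}

\begin{corollary}\label{C}
Let $\theta\equiv0$ and $m(t)=m_0t^{-l}$ with $m_0>0$ and $l>q-1$. Let the constants and $\eta$ satisfy Assumptions \ref{A1} and \ref{A2}. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] Either $l>q+s$, or $l=q+s$ and $m_0\le\alpha\gamma$.
\item[\rm(ii)] For every problem \eqref{P} with $\Omega\ne\emptyset$, every solution of \eqref{S} converges strongly to $(x^*,\lambda^*)$ and satisfies \eqref{exact}.
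\item[\rm(iii)] For the scalar problem with $f=0$, $A=1$ and $b=0$, every solution of \eqref{S} is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{T3} shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then $\lim R=\lim m_*/m<1$, and (iii) fails by Theorem \ref{T2}.
\end{proof}

\section{Conclusion}

In system \eqref{S}, Hessian-driven damping acts as an additional extrapolation of length $\gamma t^{-s}$, and the dual Tikhonov term adds to the viscous damping rate. The product $R$ of the total look-ahead and the total damping rate separates convergence from divergence at the value $1$. Without extrapolation, this threshold is the critical mass $\alpha\gamma t^{-q-s}$.

Some cases are not settled here. We have treated only $q<p<1+q+s$, and the borderline case $\liminf R\le1\le\limsup R$ only when Theorem \ref{T3} applies. We also do not know whether the condition for dual convergence in Theorem \ref{T1}(i) can be dropped. Finally, when $\Xi$ is unbounded our divergent example is infinite-dimensional, so a fixed operator with closed range may need less extrapolation.

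\end{document}
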